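# Selective Labels with Delays: When Does an Index Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under selective labels, an outcome is observed only after an acceptance, and in practice it is observed late. This paper asks whether the optimal policy still has an index, that is, whether a higher cost of acceptance can only turn acceptances into rejections. Eick (1988) proved this for discount factors below $1/2$ and left the general case open. The answer in his model is shown to be negative. For a constant delay of $d$ periods, an index is guaranteed if and only if $d\le2$, and for long delays it fails even for Bernoulli outcomes with a uniform prior. These examples contradict a published indexability theorem. In contrast, when individuals arrive as a Poisson process and delays are memoryless, an index exists for every prior and every discount factor, even if labels arrive out of order and their timing depends on the outcome.

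## 1 Introduction

A lender learns whether a loan is repaid only by making it, and an employer learns how a candidate performs only by hiring. This is the problem of *selective labels* [10]. The label also takes time to arrive. Many more applicants are processed before the first loan matures, just as many more patients are treated before the first survival time in a clinical trial is known.

Without delay the optimal policy is well understood. Wei [14] formulated the homogeneous problem as a dynamic program over beliefs and showed that it has a threshold solution. He then propagated monotonicity and convexity of the value function backward from a truncated problem. Each state of the undelayed problem also has an *index*, a cost below which acceptance is optimal and above which rejection is optimal [6].

With delay, pending labels keep arriving while individuals are rejected. The problem becomes a restless bandit, and the existence of an index (*indexability* [15]) needs proof. Eick [4, 5] introduced this question for geometric lifetimes. He proved that an index exists when the discount factor is below $1/2$ or no label is pending. Wang and Bickis [13] obtained related results for continuous lifetimes under regularity conditions. Caro and Yoo [2] later stated an indexability theorem for delays of any length, provided that labels arrive in order, and applied it to the beta-Bernoulli model. To the author's knowledge, the question has remained open for general discount factors when labels can overtake each other, as they do in Eick's model.

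This paper studies the homogeneous problem of [14] with delayed labels. Convexity identifies the value of an early label as a Jensen gap, which can grow with the cost faster than the cost itself. This yields counterexamples. Backward induction from a truncated problem, as in [14] but applied to the advantage of acceptance instead of the value, yields a positive result.

For constant delays, Section 3.1 shows that an index is guaranteed exactly when the delay is at most two periods. It also gives a beta-Bernoulli counterexample. Constant delays preserve the order of labels, so the statement of [2] cannot hold for the model defined below. Section 3.2 answers Eick's question negatively, for every discount factor in $[0.95,1)$.

Section 3.3 considers Poisson arrivals and memoryless delays, including the continuous-time version of Eick's model. Here an index exists for all discount factors, and the threshold structure of [14] is recovered.

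**Other related work.** Monotonicity and convexity for undelayed Bayesian bandits were also studied by Gittins and Wang [7] and Yu [16]. The use of a recursion for the advantage of one action over another goes back at least to Berry [1]. Hardwick, Oehmke and Stout [8] computed optimal designs numerically under Poisson arrivals and exponential delays, and exponential delays are also a common model in advertising [3]. Regret bounds under delay [9] do not address the form of the optimal policy. Restless bandits with a changing hidden state are a different model, in which small-discount conditions for indexability also appear [11, 12].

## 2 General problem formulation

Individuals arrive either *periodically*, at integer times, or as a *Poisson* process of rate one. Their outcomes are i.i.d. given an unknown parameter $\theta$ in a standard Borel space, with mean $r(\theta)$. Accepting an individual at time $t$ earns expected reward $\gamma^t(r(\theta)-c)$, where $\gamma\in(0,1)$ and $c$ is the cost of acceptance. It also creates a pending label. Rejection earns zero and creates no label. A policy may use only the information that has arrived.

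A belief about $\theta$ is a finite measure $x$ with $\int|r|\,dx<\infty$. Its total mass $|x|$ need not be one, since scaling the belief scales all values equally. The state consists of the belief and a record of the pending labels.

Suppose that an individual is present at time $0$. The *advantage* $\Delta(c)$ in a given state is the best value attainable by accepting this individual, minus the best value attainable by rejecting. The problem is *indexable* if, in every state, $\Delta(c)\le0$ implies $\Delta(c')\le0$ for all $c'>c$. This is Whittle's definition, because charging $c$ for acceptance is equivalent to paying $c$ for rejection. Indexability is ruled out by a *reversal*, meaning a state and costs $c_1<c_2$ with
$$\Delta(c_1)<0<\Delta(c_2).$$

Three models of delay are considered.

*Constant delay.* The outcome of an individual accepted at time $t$ is available from time $t+d$ onward. Periodic arrivals with $d=1$ give the undelayed problem.

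*Geometric lifetimes* [4, 5]. Arrivals are periodic. In each period, every living accepted individual, including one just accepted, survives independently with probability $\theta$. Survivals and deaths are observed before the next decision. The outcome is the number of periods survived, so $r(\theta)=\theta/(1-\theta)$.

*Memoryless delays.* Arrivals are Poisson. When $q$ labels are pending, one of them arrives with value in $dy$ at rate
$$\eta_q\,h_\theta(y)\,\nu(dy),\qquad 0=\eta_0<\eta_1\le\eta_2\le\cdots. \tag{1}$$
Here $\nu$ is $\sigma$-finite, $h\ge0$ is jointly measurable, and $H_\theta=\int h_\theta\,d\nu<\infty$. Taking $\eta_q=q$ and $H_\theta$ constant gives independent exponential delays with arbitrary outcomes. Letting $H_\theta$ vary covers censored exponential lifetimes, and competing risks such as default and repayment. Taking $\eta_q=\min\{q,s\}$ gives a labelling queue with $s$ servers.

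Throughout, $z^+=\max\{z,0\}$.

## 3 Existence of an index

### 3.1 Constant delays

Raising $c$ by $\epsilon$ makes the current acceptance more expensive by $\epsilon$. It also adds $\epsilon$ to the saving from each later acceptance that the resulting label prevents. A reversal becomes possible when one early label prevents more than one later acceptance on average. Under periodic arrivals, this first happens at a delay of three.

**Theorem 1.** *Consider periodic arrivals and a constant integer delay $d\ge1$.*

1. *If $d\le2$, the problem is indexable for all outcome distributions, priors and discount factors.*
2. *If $d\ge3$, there is a finitely supported belief, with three possible outcomes, that gives a reversal for all $\gamma$ sufficiently close to one. If $d\ge4$, the outcomes can be taken to be Bernoulli.*

For $d=2$, rejecting now either ends all acceptances or reproduces the effect of accepting one period later. For $d\ge3$, a decision-maker who waits for a pending label must then accept several individuals before learning anything more. Appendix A.1 gives both arguments.

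The failure also occurs with conjugate priors. Let outcomes be Bernoulli with mean $\theta$. As in [14], describe a beta belief by its sample size $n$ and mean $\hat p$. One label acts on functions of the belief through
$$Bf(n,\hat p)=\hat p\,f\Big(n+1,\frac{n\hat p+1}{n+1}\Big)+(1-\hat p)\,f\Big(n+1,\frac{n\hat p}{n+1}\Big). \tag{2}$$
The best expected reward from one decision made after $j$ more labels is $f_j=B^j(\hat p-c)^+$. The increment $f_{j+1}-f_j$ is an average Jensen gap of the convex function $(\hat p-c)^+$. It is non-negative, and it vanishes if the last label cannot move the posterior mean across $c$. As $c$ varies, the gap can therefore fall to zero and rise again.

**Theorem 2.** *Consider Bernoulli outcomes and either arrival process. For every sufficiently large integer delay $d$, there are a discount factor and a state with belief $\mathrm{Beta}(1,3)$ and one pending label such that*
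$$\Delta(1/3)<0<\Delta(2/5).$$

The belief $\mathrm{Beta}(1,3)$ is reached from the uniform prior after two failures. The proof in Appendix A.2 shows that, for long delays, the problem reduces to choosing how many labels to order before the first one returns. At cost $1/3$, no number of additional labels pays for itself. At cost $2/5$, one additional label does.

### 3.2 Geometric lifetimes

In Eick's model, a pending individual supplies information in every period, and deaths occur in any order. If $\gamma<1/2$, the current decision outweighs all later ones together, so $\Delta$ decreases in $c$. The next result shows that some restriction on $\gamma$ is necessary.

**Theorem 3.** *For geometric lifetimes and every $\gamma\in[0.95,1)$, there is a reversal in a state with one living individual and a belief supported on three points of $(0,1)$.*

The belief is chosen so that, in a limit, the first death ends all acceptances. A policy is then a deterministic schedule, and the optimal value is a convex function of the cost. At its first kink, it becomes optimal to skip the *second* individual. Beyond the kink, a rising cost hurts this schedule less than it hurts the schedule that skips the *first* individual. The advantage of accepting the first individual therefore increases. Appendix A.3 contains the calculation.

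### 3.3 Memoryless delays with Poisson arrivals

Let $\delta=\ln(1/\gamma)$ and $R(x)=\int(r-c)\,dx$. Define
$$x_u(d\theta)=e^{-uH_\theta}x(d\theta),\qquad x^y(d\theta)=h_\theta(y)\,x(d\theta).$$
If no label arrives during a time $t$ with $q$ labels pending, the unnormalized belief becomes $x_{\eta_qt}$. A label $y$ changes $x$ to $x^y$.

We truncate the problem by allowing at most $k$ further acceptances. Let $V_k(x,q)$ be the optimal value when no individual is present. The corresponding advantage is
$$\Delta_k(x,q)=R(x)+V_{k-1}(x,q+1)-V_k(x,q),\qquad k\ge1, \tag{3}$$
and we set $V_0=\Delta_0=0$. For $q\ge1$ and $u>0$, write
$$\mathcal Lf(x_u,q)=\frac{d}{du}f(x_u,q)+\int f(x_u^y,q-1)\,\nu(dy).$$
The dynamic programming equation, justified in Appendix A.4, is
$$\delta V_k=\Delta_k^++\eta_q\,\mathcal LV_k, \tag{4}$$
where the last term is zero for $q=0$.

The key observation is that an extra pending label changes only the speed $\eta_q$ at which information arrives. Its effect can thus be eliminated between two instances of (4). Direct differentiation gives $\mathcal LR=0$, so (3) implies
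$$\mathcal L\Delta_k(x,q)=\mathcal LV_{k-1}(x,q+1)-\mathcal LV_k(x,q).$$
Put $\omega_q=\eta_q/\eta_{q+1}\in[0,1]$. Using (4) at $(k-1,q+1)$ and at $(k,q)$,
$$\eta_q\mathcal L\Delta_k(x,q)=\omega_q\big(\delta V_{k-1}-\Delta_{k-1}^+\big)(x,q+1)-\big(\delta V_k-\Delta_k^+\big)(x,q).$$
For $q=0$ both sides are zero. Substituting for $V_k$ from (3) yields
$$\big(\delta\Delta_k+\Delta_k^+-\eta_q\mathcal L\Delta_k\big)(x,q)=\delta R(x)+(1-\omega_q)\,\delta V_{k-1}(x,q+1)+\omega_q\,\Delta_{k-1}^+(x,q+1). \tag{5}$$

Unlike (3), equation (5) contains no difference of value functions, and all coefficients on its right-hand side are non-negative. Monotonicity can therefore be propagated by induction.

**Theorem 4.** *Consider Poisson arrivals and memoryless delays (1), and let $\kappa=\delta/(1+\delta)$. For every discount factor, every state with $|x|=1$, and all $c<c'$,*
$$\Delta(c)-\Delta(c')\ge\kappa\,(c'-c).$$
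*Hence the problem is indexable, and each state has exactly one cost at which both decisions are optimal.*

The same recursion gives the threshold structure in the belief.

**Proposition 5.** *In the setting of Theorem 4, let $h_\theta(1)=\theta$, $h_\theta(0)=1-\theta$ and $r(\theta)=\theta$, with $\nu$ the counting measure and a beta prior. Then $\Delta(n,\hat p,q)-\kappa\hat p$ is non-decreasing in $\hat p$. In particular, for each $n$ and $q$ the optimal policy thresholds $\hat p$, and the index is strictly increasing in $\hat p$.*

Both results are proven by induction on $k$, with an inner induction on $q$, followed by the limit $k\to\infty$. The details are in Appendices A.4 and A.5.

## 4 Discussion

Receiving labels in order is neither sufficient nor necessary for an index. Constant delays preserve the order and can destroy the index. Independent exponential delays scramble the order but preserve the index under Poisson arrivals. Neither assumption of Theorem 4 can simply be dropped: Theorem 2 gives a reversal with Poisson arrivals and constant delays, and Theorem 3 gives one with periodic arrivals and memoryless lifetimes.

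This affects how indices are computed. In the memoryless model, bisection on $c$ is valid, and an error of $\epsilon$ in the advantage causes an error of at most $\epsilon/\kappa$ in the index. Under constant delays, the equation $\Delta(c)=0$ can have several solutions.

Some cases remain unresolved. Theorem 2 uses very long delays, and the shortest delay at which a beta prior gives a reversal is not determined. Theorem 3 does not cover $\gamma\in(1/2,0.95)$, nor Eick's model restricted to beta priors. It would also be useful to know whether Theorem 4 extends to delays with a decreasing hazard rate.

## A Proofs

### A.1 Proof of Theorem 1

**Delays $d\le2$.** For a probability measure $x$, let $Q(x)$ be the best value of a policy that accepts at time $0$ when no label is pending. Every such policy pays $c$ at least once, so $Q(x)$ is strictly decreasing in $c$.

With no label pending, rejection leaves the state unchanged. The optimal value is thus $Q(x)^+$, and $\Delta=Q(x)-\gamma Q(x)^+$.

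The only other case is $d=2$ with one label due at time $1$. Let $x'$ be the random posterior after this label. Rejection has value $\gamma\,\mathbb E[Q(x')^+]$. Acceptance earns the prior mean of $r-c$, which is the expectation of its mean under $x'$. It leads at time $1$ to belief $x'$ with one label due in one period. Accepting at belief $x'$ with nothing pending leads to this same state. Acceptance therefore has value $\mathbb E[Q(x')]$, and
$$\Delta=\mathbb E\big[Q(x')-\gamma Q(x')^+\big].$$
The function $z-\gamma z^+$ is strictly increasing, so in both cases $\Delta$ is strictly decreasing in $c$.

**Delays $d\ge3$.** Let the outcomes lie in $\{0\}\cup G$, and put $m=|G|$. Let $\theta_*$ be the law giving probability $\alpha$ to each point of $G$, and let $\bar r$ be its mean. Two choices are used.

| Delay | $G$ | $\alpha$ | $\bar r$ | $k$ |
|---|---|---|---|---|
| $d\ge3$ | $\{2,3\}$ | $1/3$ | $5/3$ | $2$ |
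| $d\ge4$ | $\{1\}$ | $3/4$ | $3/4$ | $3$ |

One label is pending and is due at time $k<d$. For small $\epsilon>0$, the belief has:

- mass $1/\epsilon$ on $\theta_*$;
- mass $1/(y-\bar r)$ on the law concentrated at $y$, for each $y\in G$;
- mass $(m+1/20)/\bar r$ on the law concentrated at $0$.

Let $c=\bar r+\epsilon C$ with $C\in\{0,1\}$.

Once a zero or two different outcomes have been observed, every remaining law has mean at most $c$. Rejecting forever is then optimal. For the other histories, the reward from one acceptance, weighted by the mass of the history, is
$$-\tfrac1{20}-C+O(\epsilon)\quad\text{before any label},\qquad 1-C\alpha^s+O(\epsilon)\quad\text{after } s\ge1 \text{ labels all equal to } y\in G.$$
The $O(\epsilon)$ terms do not depend on $s$, and they vanish if $C=0$. For small $\epsilon$, the second expression is positive and non-decreasing in $s$. Accepting at every time $t\ge k$ along these histories is therefore optimal. It remains only to choose the set $I\subseteq\{0,\dots,k-1\}$ of early acceptance times.

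If $C=0$, later rewards do not depend on $I$, and each early acceptance has negative reward. Hence $\Delta(\bar r)<0$.

If $C=1$, let $s_t(I)$ be the number of labels available at time $t$ along these histories. As $\epsilon\to0$ and $\gamma\to1$, the value of $I$ minus the value of $\emptyset$ tends to
$$g(I)=-\tfrac{21}{20}|I|+m\sum_{t\ge k}\big(\alpha^{s_t(\emptyset)}-\alpha^{s_t(I)}\big).$$
The series converges geometrically, since $s_t(\emptyset)=1$ for $k\le t<k+d$ and $s_{k+d+i}(\emptyset)=2+i$ for $i\ge0$.

The choice $I=\{0\}$ adds one label at all times $t\ge d$. Thus
$$g(\{0\})=-\tfrac{21}{20}+m(1-\alpha)\Big(k\alpha+\frac{\alpha^2}{1-\alpha}\Big).$$
The second term equals $10/9$ for the first row of the table and $9/8$ for the second. In both cases $g(\{0\})>0=g(\emptyset)$. If $I$ is non-empty and $0\notin I$, shifting $I$ so that it starts at $0$ keeps $|I|$ fixed and delivers its labels earlier. This strictly increases $g$.

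Every set without $0$ is therefore strictly worse than some set containing $0$. There are finitely many sets, so this remains true for a small fixed $\epsilon$ and all $\gamma$ close to one. Hence $\Delta(\bar r+\epsilon)>0$. ∎

### A.2 Proof of Theorem 2

Put $\Lambda=1/(1-\gamma)$ for periodic arrivals and $\Lambda=1/\ln(1/\gamma)$ for Poisson arrivals. For $t>0$, an integer in the periodic case, the expected sum of $\gamma^u$ over arrival times $u\ge t$ is $\Lambda\gamma^t$.

Choose $\gamma$ so that $\Lambda\gamma^d=16$. This is possible because $\Lambda\gamma^d$ increases continuously from $0$ to $\infty$ with $\gamma$. As $d\to\infty$, we have $\gamma\to1$, hence $\Lambda\to\infty$ and $\gamma^d\to0$. Take $d$ large enough that
$$32\,\gamma^{d/2-1}<1/140. \tag{6}$$
For $k\in[d/2-1,d-1]$, an integer in the periodic case, let $\sigma_k$ be the state with belief $\mathrm{Beta}(1,3)$ and one label due at time $k$.

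**Reduction to a choice of sample size.** Let $f_j$ be as in Section 3.1, evaluated at this belief, whose mean is $1/4$. Define
$$S_j=16\,(f_{j+1}-f_1)-j\,(c-1/4),\qquad j\ge0.$$
For a policy started in $\sigma_k$, let $t_1<\dots<t_J$ be its acceptance times in $[0,k)$. They are chosen before any label arrives, so they are independent of $\theta$ and the outcomes. Set
$$\Gamma=\mathbb E\sum_{i=1}^J\gamma^{t_i}(S_i-S_{i-1}).$$
We claim that the best value among policies with these early decisions lies in
$$\big[\Lambda\gamma^kf_1+\Gamma,\ \ \Lambda\gamma^kf_1+\Gamma+16\gamma^k\big]. \tag{7}$$

For $t\ge k$, let $N_t=1+\#\{i:t_i+d\le t\}$. Deciding myopically from these $N_t$ labels earns conditional expected reward $f_{N_t}$ at time $t$. The expected discounted sum over arrivals from time $k$ onward is
$$\Lambda\gamma^kf_1+\mathbb E\sum_{i=1}^J\Lambda\gamma^{t_i+d}(f_{i+1}-f_i).$$
Adding the early rewards gives the lower end of (7). Before time $k+d$ no other label is available, so no policy earns more than $f_{N_t}$ at such a time. From time $k+d$ onward, any policy gains at most $\Lambda\gamma^{k+d}=16\gamma^k$ more. This proves (7).

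Summation by parts also gives, for $J\ge1$,
$$\sum_{i=1}^J\gamma^{t_i}(S_i-S_{i-1})=\sum_{i<J}(\gamma^{t_i}-\gamma^{t_{i+1}})S_i+\gamma^{t_J}S_J\le\gamma^{t_1}\sup_{j\ge1}S_j. \tag{8}$$

Under $\mathrm{Beta}(1,3)$, the probability of $i$ successes among $j$ labels is $\binom{j-i+2}{2}/\binom{j+3}{3}$. Hence
$$f_j=\binom{j+3}{3}^{-1}\sum_{i=0}^j\binom{j-i+2}{2}\Big(\frac{i+1}{j+4}-c\Big)^+.$$
By Jensen's inequality, $f_j$ is non-decreasing in $j$ and is at most $\mathbb E(\theta-c)^+=(1-c)^4/4$.

**Cost $c=1/3$.** The formula gives
$$f_1=f_2=\tfrac1{60},\qquad f_3=\tfrac{11}{420},\qquad f_4=\tfrac5{168},\qquad f_7=\tfrac7{198},\qquad \sup_jf_j\le\tfrac4{81}.$$
It follows that $f_{j+1}-f_1\le j/210$ for all $j\ge1$:

- For $j=1,2,3$, the differences are $0$, $2/210$ and $11/840<3/210$.
- For $4\le j\le6$, they are at most $f_7-f_1=37/1980<4/210$.
- For $j\ge7$, they are at most $53/1620<7/210$.

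Thus $S_j\le j(16/210-1/12)=-j/140$.

By (7) and (8), a policy that accepts at time $0$ earns at most $\Lambda\gamma^kf_1-1/140+16\gamma^k$. A policy with no early acceptances can earn $\Lambda\gamma^kf_1$. By (6), $\Delta(1/3)<0$ in *every* state $\sigma_k$.

**Cost $c=2/5$.** Now $f_1=0$ and $f_2=1/100$, so $S_1=16/100-3/20=1/100$. By (7), the optimal value in $\sigma_{d-1}$ is at least $1/100$.

Suppose that $\Delta(2/5)\le0$ in every state $\sigma_k$. Starting from $\sigma_{d-1}$ and rejecting everyone up to time $d/2$ visits only these states, so doing so is optimal. Since $S_j\le16$, equations (7) and (8) then bound the optimal value by $16\gamma^{d/2}+16\gamma^{d-1}$. This is less than $1/140$ by (6), a contradiction.

Hence $\Delta(2/5)>0$ in some state $\sigma_k$, and that state gives the reversal. ∎

### A.3 Proof of Theorem 3

Fix $\gamma\in[0.95,1)$ and let $\mu=9/10$, so that $r(\mu)=9$.

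**A deterministic problem.** For $C>0$, consider maximizing
$$\sum_{t\ge0}\gamma^ta_t\,(1-C\mu^{s_t}),\qquad s_0=0,\quad s_{t+1}=s_t+1+\sum_{u\le t}a_u, \tag{9}$$
over schedules $a_t\in\{0,1\}$. Here $s_t$ is the number of survivals observed by time $t$ if one individual is alive initially and nobody dies. Let $D(C)$ be the best value with $a_0=1$ minus the best value with $a_0=0$. We first find $C_1<C_2$ with $0<D(C_1)<D(C_2)$.

Always accepting gives $s_t=b_t:=t(t+3)/2$. Define
$$T_j=\sum_{i\ge0}\gamma^i\mu^{b_{j+i}},\qquad \rho_j=(1-\gamma\mu^{j+1})\,T_j.$$
We need two facts:
$$\gamma\rho_1>\rho_0,\qquad\text{and}\qquad \rho_j\le\rho_1\ \text{ for all } j. \tag{10}$$

For the first, $T_0=1+\gamma T_1$ gives
$$\gamma\rho_1-\rho_0=\gamma^2\mu(1-\mu)T_1-(1-\gamma\mu),$$
which increases with $\gamma$. At $\gamma=0.95$,
$$T_1\ge\mu^2+\gamma\mu^5+\gamma^2\mu^9+\gamma^3\mu^{14}>1.9,$$
so the expression exceeds $0.154-0.145>0$. This also gives $\rho_0<\rho_1$.

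For the second, note that for $j\ge1$,
$$\frac{1-\gamma\mu^{j+2}}{1-\gamma\mu^{j+1}}=1+\frac{\gamma\mu^{j+1}(1-\mu)}{1-\gamma\mu^{j+1}}\le\frac{1-\mu^3}{1-\mu^2}<1.43.$$
It thus suffices to show $T_j/T_{j+1}>1.43$ for $j\ge1$. Since $b_{i+1}-b_i=i+2$, for $j\ge2$ the ratio is at least $\mu^{-4}>1.5$. For $j=1$, we have $T_2\le\mu^5+\mu^9/(1-\mu^5)<1.6$, so $T_1/T_2=\gamma+\mu^2/T_2>1.45$. This proves (10).

A state of (9) is a pair $(j,s)$, where $j$ acceptances have been made and $s\ge b_j$. From this state, always accepting has value
$$\frac1{1-\gamma}-C\mu^{s-b_j}T_j.$$
Rejecting once leads to $(j,s+j+1)$. Hence always accepting exceeds rejecting once and then always accepting by
$$1-C\mu^{s-b_j}\rho_j. \tag{11}$$

Let $C_1=1/\rho_1$ and $C_2=C_1/\mu$. For $C\le C_1$, (11) is non-negative in every state by (10). The value of always accepting then solves the Bellman equation, so this schedule is optimal.

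Rejecting at time $0$ reproduces (9) with $\mu C$ in place of $C$. For $C\le C_2$, the best schedule with $a_0=0$ therefore rejects only at time $0$. By (11) and (10),
$$D(C_1)=1-C_1\rho_0>0.$$
At $C_2$, use the schedule that rejects only at time $1$ as a candidate with $a_0=1$. By (11) and (10),
$$D(C_2)\ge(1-C_2\rho_0)-\gamma(1-C_2\rho_1)=D(C_1)+(C_2-C_1)(\gamma\rho_1-\rho_0)>D(C_1).$$
Fix $Z$ with $D(C_1)<Z<D(C_2)$.

**Embedding in the lifetime model.** Let one individual be alive. Let the belief have mass $Z/9$ at $\theta=\epsilon$, mass $1/\epsilon$ at $\theta=\mu$, and mass $\epsilon$ at $\theta=1/(1+\epsilon)$, where $r=1/\epsilon$. Set $c=9+\epsilon C$.

For a given policy and $\theta\in[0,1]$, let $W(\theta)$ be the expected discounted number of acceptances. The value of the policy is
$$(1-\epsilon c)\,W\Big(\frac1{1+\epsilon}\Big)-C\,W(\mu)-\frac Z9\big(c-r(\epsilon)\big)W(\epsilon). \tag{12}$$
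The decision at time $t$ depends on at most $b_t$ survival trials. Coupling these trials gives
$$|W(\theta)-W(\theta')|\le|\theta-\theta'|\sum_t\gamma^tb_t$$
for every policy. As $\epsilon\to0$, (12) therefore converges uniformly over policies to
$$W(1)-C\,W(\mu)-Z\,W(0).$$

For this limiting objective, rejecting forever after the first death is optimal, because it leaves $W(1)$ unchanged and cannot increase the other two counts. Such a policy is a schedule $(a_t)$. It has $W(0)=a_0$, since the living individual dies in the first period when $\theta=0$. Its objective is thus (9) minus $Za_0$.

It follows that $\Delta(9+\epsilon C)\to D(C)-Z$. For small $\epsilon$,
$$\Delta(9+\epsilon C_1)<0<\Delta(9+\epsilon C_2).\qquad∎$$

### A.4 Proof of Theorem 4

**The dynamic programming equation.** Write $\|x\|=\int(1+|r|)\,d|x|$ for the weighted total variation norm. The value of a policy with at most $k$ acceptances is the integral against $x$ of a function bounded in absolute value by $k|r-c|$. Hence $V_k(\cdot,q)$ and $\Delta_k(\cdot,q)$ are Lipschitz in this norm and vanish at $x=0$. In particular, they are bounded and continuous along $u\mapsto x_u$ for $u\ge0$.

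For $q=0$, conditioning on the next arrival gives $V_k=(V_k+\Delta_k^+)/(1+\delta)$, which is (4). For $q\ge1$, conditioning on the next arrival or label gives
$$V_k(x_u,q)=\frac1{\eta_q}\int_u^\infty e^{-(1+\delta)(v-u)/\eta_q}\Big[(V_k+\Delta_k^+)(x_v,q)+\eta_q\int V_k(x_v^y,q-1)\,\nu(dy)\Big]dv.$$
The function $He^{-vH}$ of $H\ge0$ is bounded uniformly for $v$ away from zero. So for $v>0$, $\|x_v^y\|$ is finite for $\nu$-almost every $y$. Moreover,
$$\int\|x_v^y-x_{v'}^y\|\,\nu(dy)=\int(1+|r|)\,H\,\big|e^{-vH}-e^{-v'H}\big|\,dx\to0\qquad\text{as } v'\to v>0.$$
The bracket is therefore continuous for $v>0$. Thus $V_k(x_u,q)$ is continuously differentiable for $u>0$, and differentiation gives (4). Equation (5) follows as in Section 3.3.

**The induction.** Let $\epsilon=c'-c$, and mark quantities at cost $c'$ with a tilde. Define
$$E_k(x,q)=\Delta_k(x,q)-\tilde\Delta_k(x,q)-\kappa\epsilon|x|.$$
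We show $E_k\ge0$ by induction on $k\ge1$, and for fixed $k$ by induction on $q$.

A higher cost cannot raise the value of any policy, so $V_{k-1}\ge\tilde V_{k-1}$. Also $\Delta_{k-1}^+\ge\tilde\Delta_{k-1}^+$, trivially for $k=1$ and by the outer induction otherwise.

At each state, write $\Delta_k^+-\tilde\Delta_k^+=a\,(\Delta_k-\tilde\Delta_k)$ with $a\in[0,1]$. Subtracting the two instances of (5), and using $\mathcal L|x|=0$, gives
$$(\delta+a)\big(E_k+\kappa\epsilon|x|\big)-\eta_q\mathcal LE_k\ge\delta\epsilon|x|.$$
Since $(\delta+a)\kappa\le\delta$, this implies
$$(\delta+a)E_k\ge\eta_q\mathcal LE_k. \tag{13}$$

For $q=0$, the right-hand side is zero, so $E_k\ge0$.

For $q\ge1$, let $\phi(u)=E_k(x_u,q)$. The integral term of $\mathcal LE_k$ is non-negative by the inner induction. Hence (13) gives $\eta_q\phi'(u)\le\delta\phi(u)$ whenever $u>0$ and $\phi(u)<0$. If $\phi(0)<0$, then $\phi$ stays negative and
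$$\phi(u)\le\phi(0)\,e^{\delta u/\eta_q}\to-\infty.$$
This contradicts boundedness. Thus $E_k(x,q)=\phi(0)\ge0$.

**Removing the truncation.** The $i$th acceptance occurs no earlier than the $i$th arrival, whose expected discount is $(1+\delta)^{-i}$. The untruncated value $V$ therefore satisfies
$$0\le V(x,q)-V_k(x,q)\le\Big(\int|r-c|\,dx\Big)\sum_{i>k}(1+\delta)^{-i}\to0.$$
So $\Delta_k\to\Delta$, and the inequality of the theorem follows.

Finally, $\Delta$ is continuous in $c$, being a difference of finite convex functions. The inequality shows that it decreases strictly from $+\infty$ to $-\infty$, so it has exactly one zero. ∎

### A.5 Proof of Proposition 5

Here $H_\theta=1$, so $x_u=e^{-u}x$. Values are homogeneous in $x$, and for normalized beliefs
$$\mathcal Lf(\cdot,q)=Bf(\cdot,q-1)-f(\cdot,q),$$
with $B$ as in (2).

The operator $B$ preserves monotonicity in $\hat p$, because increasing $\hat p$ raises both arguments in (2) and moves weight to the larger one. Also $B\hat p=\hat p$. Hence $B$ preserves the property that $f-\kappa\hat p$ is non-decreasing.

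We show by the same double induction that $V_k$ and $\Delta_k-\kappa\hat p$ are non-decreasing in $\hat p$ for $k\ge1$. Equation (5) becomes
$$(\delta+\eta_q)\Delta_k+\Delta_k^+=\eta_qB\Delta_k(\cdot,q-1)+\delta(\hat p-c)+(1-\omega_q)\delta V_{k-1}(\cdot,q+1)+\omega_q\Delta_{k-1}^+(\cdot,q+1),$$
where the first term on the right is absent for $q=0$.

By induction, the right-hand side increases in $\hat p$ at rate at least $\eta_q\kappa+\delta=\kappa(1+\delta+\eta_q)$. The left-hand side is a strictly increasing function of $\Delta_k$ with slope at most $1+\delta+\eta_q$. Thus $\Delta_k$ increases at rate at least $\kappa$.

Equation (4) now reads
$$(\delta+\eta_q)V_k=\Delta_k^++\eta_qBV_k(\cdot,q-1),$$
so $V_k$ is non-decreasing as well. This completes the induction.

Letting $k\to\infty$ proves the first claim and hence the threshold form. The index is the zero of a function that is strictly decreasing in $c$ and strictly increasing in $\hat p$, so it is strictly increasing in $\hat p$. ∎
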